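# WHEN CAN ONE-DIMENSIONAL PROJECTION PURSUIT RECOVER THE DISCRIMINANT SUBSPACE?

Claude

*Autonomous unpublished manuscript*

**Summary**

We consider finite mixtures of unimodal elliptical densities in dimension $p\ge2$, with a common generator and a common finite covariance matrix. We ask whether step-wise maximization of an affine invariant one-dimensional index yields the discriminant subspace. For every everywhere positive generator, one explicit function of the order statistics does so asymptotically. Up to a factor common to all directions, it converges uniformly to one plus Fisher's ratio. It uses no labels and no knowledge of the generator or of the number of components.

The dependence of this statistic on the sample size is essential. No Borel measurable functional of the projected distribution has its exact maximizers in the discriminant subspace for all these mixtures, even for two components of equal weight. A non-measurable functional with this property exists. If generators of bounded support are admitted, none exists. For normal scale mixtures with an unrestricted number of components there is a Borel functional, but no continuous one. The Rényi indices fail for every positive generator.

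**Keywords:** projection pursuit, discriminant subspace, elliptical mixtures, order statistics, Rényi entropy, identifiability.

## 1. Introduction

Projection pursuit (PP) (Friedman, Tukey (1974), Huber (1985), Jones, Sibson (1987)) looks for clusters by scoring low-dimensional views of unlabelled data. Let $X$ be a $p$-variate observation with covariance matrix $\mathbf S$. A projection index (PI) $Q$ depends on the distribution of $z=U'X$, but not on its location or scale. The step-wise procedure takes

$$U_j=\arg\max\{Q(U'X):\ U\ne0,\ U'\mathbf SU_i=0\text{ for }i<j\}.\qquad(1)$$

Its natural benchmark is the discriminant subspace $\Omega$ (Rao (1965)), which one would compute if the labels were known.

For normal components, measures of non-normality find $\Omega$ (Huber (1985); see Goyal, Shetty (2019) for entropy). Peña, Prieto (2001) and Radojičić, Nordhausen, Virta (2021) study moment indices, which fail at certain mixing weights. For elliptical components, Tyler et al. (2009) recover $\Omega$ from two scatter matrices under a condition on the multiplicity of an eigenvalue. Becquart et al. (2024) examine the cases in which this condition fails.

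Yenyukov (1988, Lemma 1) stated a result with no exceptions: with a Rényi entropy index, (1) gives $\Omega$ for every mixture of elliptical densities with a common positive decreasing generator. We show that this statement is false. We then settle the question behind it, which is whether any index has the stated property. Call such an index *valid*; the precise definition is in Section 2. The answer is the same in every dimension $p\ge2$.

| Class of generators | Continuous valid PI | Borel valid PI | Any valid PI | Statistic reproducing Fisher's ratio, as in (8) |
|---|---|---|---|---|
| normal | yes | yes | yes | yes |
| normal scale mixtures | no | yes | yes | yes |
| all positive | no | no | yes | yes |
| all | no | no | no | no |

The negative entries in the first three columns concern exact maximizers of affine invariant indices of one-dimensional projections. They do not say that $\Omega$ cannot be estimated in other ways.

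Section 2 describes the model, and Section 3 treats the Rényi indices. Section 4 gives the statistic that works for all positive generators, with a finite-sample bound. Section 5 shows that for normal components with unequal covariances it also avoids a defect noticed by Yenyukov, the preference for a dense kernel with outliers. Section 6 constructs generators whose projections reproduce themselves under mixing. Section 7 uses a random version of them to exclude all Borel indices. Section 8 deals with normal scale mixtures.

## 2. The mixture model and valid indices

Let $p\ge2$ and $X=M+\varepsilon$. The vector $M$ takes the values $M_1,\dots,M_k$ with positive probabilities $a_1,\dots,a_k$, and we may assume $EM=0$. The noise $\varepsilon$ is independent of $M$ and has the density

$$(\det\mathbf W)^{-1/2}\,d(x'\mathbf W^{-1}x).\qquad(2)$$

The *generator* $d\ge0$ is nonincreasing on $(0,\infty)$. It is normalized so that the nonsingular matrix $\mathbf W$ is the covariance matrix of $\varepsilon$. Thus $\mathbf S=\mathbf B+\mathbf W$ with $\mathbf B=\operatorname{Cov}M$. Put

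$$s^2(U)=U'\mathbf SU,\qquad w^2(U)=U'\mathbf WU,\qquad t^2(U)=U'\mathbf BU/w^2(U).$$

The last quantity is Fisher's ratio. The canonical vectors solve $\mathbf BV=t\mathbf WV$, with eigenvalues $t_1\ge\dots\ge t_p$. The first $q=\operatorname{rank}\mathbf B$ of them span $\Omega$. A vector with $t^2(U)=0$ is called a *noise direction*.

We have $U'X=U'M+w(U)Z$, where the density $e$ of $Z$ does not depend on $U$. We call $e$, and any rescaled copy of it, a *profile*. The generator is everywhere positive exactly when $e$ has unbounded support. A *normal scale mixture* has $\varepsilon=\sqrt V\,G$, with $G$ normal and $V>0$ an independent scalar of finite mean. Its generator is positive. In all sums of random variables below, the summands are independent.

Let $\mathcal P$ be the set of probability densities on the line with finite variance, with the distance $\int|f-g|(1+z^2)\,dz$. Continuity and Borel measurability refer to this distance. We shall use the following fact:

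$$z+y_j\to z+y\ \text{ in }\mathcal P\quad\text{if }z\text{ has a density in }\mathcal P,\ y_j\to y\text{ in law and }Ey_j^2\to Ey^2<\infty.\qquad(3)$$

Indeed, continuity of translation gives convergence in $L^1$. The second moments converge, so Scheffé's lemma supplies the weight.

A PI is a function $Q:\mathcal P\to[-\infty,\infty]$, written $Q(z)$, such that $Q(a+bz)=Q(z)$ for $b\ne0$. It is *valid* for a class of generators if, for every mixture with a generator in that class, the first $q$ maxima in (1) are attained and every choice of maximizers spans $\Omega$.

**Lemma 1.** *(a) If in every mixture of the class $Q(U'X)$ is a strictly increasing function of $t^2(U)$, then $Q$ is valid.*

*(b) Let $Q$ be valid, let $Z$ have a profile from the class, and let $m$ be nonconstant and finitely valued. Then*

$$Q(\rho m+Z)<Q(m+Z)\qquad(0\le\rho<1).\qquad(4)$$

*Proof.* In case (a), procedure (1) is the variational definition of the canonical vectors. For (b), take spherical noise and put the centres $m$ on the first axis. A unit vector with first coordinate $\rho$ gives the projection $\rho m+Z$, and the only maximizing direction must be the first axis. ∎

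For the normal generator the classical argument gives a continuous valid PI. Take the $L^1$ distance from the family of normal densities. It is positive for nonzero vectors of $\Omega$ and zero for noise directions. Adding a noise direction to a vector of $\Omega$ adds an independent normal variable to the projection, and this strictly reduces the distance.

## 3. The Rényi indices

Let $z$ have density $f$ and standard deviation $s$. The Rényi index is $Q_\beta(z)=s^\beta\int f^{1+\beta}$, $\beta>0$. We assume $Q_\beta(Z)<\infty$, since otherwise the index is infinite in all directions. Convexity and superadditivity of $x^{1+\beta}$, together with $\sum a_i^{1+\beta}\ge k^{-\beta}$, give Yenyukov's inequalities in the form

$$k^{-2}\,(1+t^2(U))\le\{Q_\beta(U'X)/Q_\beta(Z)\}^{2/\beta}\le1+t^2(U).\qquad(5)$$

So $Q_\beta$ orders two directions correctly when their values of $1+t^2$ differ by a factor greater than $k^2$. The proof of his Lemma 1 also assumes that noise directions minimize $Q_\beta$. This does not follow from (5).

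**Proposition 1.** *For every $\beta>0$ and every positive generator with $Q_\beta(Z)<\infty$, there is a mixture with $q=1$ in which $Q_\beta$ is strictly smaller on $\Omega$ than in the noise directions.*

*Proof.* We use the known extremal density (Lutwak, Yang, Zhang (2005); for $\beta=1$ see Jones, Sibson (1987)). Let $g(z)=(A-Cz^2)_+^{1/\beta}$ have mass and variance one, as $e$ does. Then

$$e^{1+\beta}-g^{1+\beta}\ge(1+\beta)g^\beta(e-g)\ge(1+\beta)(A-Cz^2)(e-g).$$

The right side has integral zero, and the first inequality is strict where $e\neq g$. Hence $\int g^{1+\beta}<Q_\beta(Z)$.

Let $y$ have density $g$. By Young's inequality, $Q_\beta(y+\sigma Z)\le(1+\sigma^2)^{\beta/2}\int g^{1+\beta}<Q_\beta(Z)$ for small $\sigma>0$. Translation is continuous in $L^{1+\beta}$, so the strict inequality survives when $y$ is rounded to a fine finite grid. ∎

## 4. Recovering the discriminant subspace from quasi-ranges

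Let $z_{(1)}\le\dots\le z_{(n)}$ be the ordered projections $U'X_i$ of an independent sample. For an integer $1\le r\le n/8$ put

$$A_n^2=\min_c\frac1n\sum_{i=r+1}^{n-r}(z_{(i)}-c)^2,\qquad T_n=\prod_{i=r+1}^{2r}(z_{(n+1-i)}-z_{(i)})^{1/r},\qquad Q_n(U)=\frac{A_n^2}{T_n^2},\qquad(6)$$

with $Q_n=0$ if $T_n=0$. The numerator estimates the total variance. Far in the tails the displacement of the centres is negligible, so the denominator measures the within-component variance, up to a factor common to all directions.

Ratios of this kind go back to the studentized range (David, Hartley, Pearson (1954)). Vrins, Lee, Verleysen (2007) use averaged quasi-ranges to extract bounded independent sources. For normal noise, recovering the noise scale from tail behaviour is familiar in deconvolution (Matias (2002)).

Put $\alpha=r/n$ and $\Delta^2=\max_iM_i'\mathbf W^{-1}M_i$. For $u<1/2$ define $x(u)$ by $P(Z>x(u))=u$, where $\operatorname{Var}Z=1$. Let $D_n$ be the largest absolute difference between the empirical and true probabilities of a half-space. Finally put

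$$\log\tau_n=\frac1\alpha\int_\alpha^{2\alpha}\log(2x(u))\,du,\qquad
\delta_n=\frac{\Delta}{x(3\alpha)}+\int_0^\alpha x^2(u)\,du+\Big(\frac{D_n}\alpha\Big)^{1/2}+\frac{D_n}\alpha\log\frac1\alpha .$$

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that, whenever $x(3\alpha)\ge1$ and $\delta_n\le c_0$,*

$$\sup_{U\ne0}\Big|\frac{\tau_n^2Q_n(U)}{1+t^2(U)}-1\Big|\le C_0\delta_n.\qquad(7)$$

*Take $r=\lceil n^{3/4}p^{1/4}\rceil$. Then the following statements hold.*

*(a) For every fixed mixture with a positive generator, almost surely,*

$$\tau_n^2Q_n(U)\to1+t^2(U)\quad\text{uniformly in }U.\qquad(8)$$

*(b) In the same setting, let $\hat U_1,\dots,\hat U_p$ be obtained from (1) with $Q_n$ and the sample covariance matrix. Almost surely $t^2(\hat U_j)\to t_j$ for all $j$, and $\operatorname{span}(\hat U_1,\dots,\hat U_q)\to\Omega$. If $q<p$, then also $Q_n(\hat U_j)/Q_n(\hat U_p)\to1+t_j$.*

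*(c) Let the mixture vary with $n$, with a fixed profile of unbounded support, bounded $\Delta$, and $p/n\to0$. Then (8) holds in probability, with no restriction on $k$, the weights or $\mathbf W$.*

The factor $\tau_n$ does not affect the maximizers and need not be known.

*Proof.* Write $D=D_n$. Taking $c_0\le1/2$, we have $\Delta\le x(3\alpha)/2$ and $D\le\alpha/2$. Normalize $U$ by $w(U)=1$, so that $s^2=1+t^2(U)\ge1$. Let $K$ and $\hat K$ be the true and empirical quantile functions of $U'X$. Since $|U'M|\le\Delta$,

$$|K(1-u)-x(u)|\le\Delta,\qquad|K(u)+x(u)|\le\Delta\qquad(0<u<1/2).$$

The definition of $D$ gives $K(u-D)\le\hat K(u)\le K(u+D)$ on $(\alpha,1-\alpha)$. Chebyshev's inequality gives $x(u)\le(2u)^{-1/2}$.

Consider first the denominator. We have

$$\log T_n=\frac1\alpha\int_\alpha^{2\alpha}\log\{\hat K(1-u)-\hat K(u)\}\,du,$$

and the expression in braces lies between $2x(u+D)-2\Delta$ and $2x(u-D)+2\Delta$. Omitting $2\Delta$ changes either logarithm by at most $2\Delta/x(3\alpha)$. Shifting the interval by $D$ changes the integral of the monotone function $\log x$ by at most $D\log\{x(\alpha/2)/x(3\alpha)\}$. Therefore

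$$|\log(T_n/\tau_n)|\le\frac{2\Delta}{x(3\alpha)}+\frac D{2\alpha}\log\frac1\alpha.\qquad(9)$$

Next, $A_n$ is the distance in $L^2(\alpha,1-\alpha)$ from $\hat K$ to the constants. Let $A$ be the same distance for $K$. Put $\rho=K(1-\alpha/2)-K(\alpha/2)\le3\alpha^{-1/2}$. On $(\alpha,1-\alpha)$ the function $K(u+D)-K(u-D)$ is at most $\rho$, and its integral is at most $2D\rho$. Hence

$$|A_n-A|\le(2D)^{1/2}\rho\le5(D/\alpha)^{1/2}.\qquad(10)$$

Let $I$ be the integral of $K^2$ over the two omitted intervals. Then $I\le\frac92\int_0^\alpha x^2$. Since $\int_0^1K=0$, the Cauchy–Schwarz inequality gives $(\int_\alpha^{1-\alpha}K)^2\le2\alpha I$. Thus

$$0\le s^2-A^2\le I+\frac{2\alpha I}{1-2\alpha}\le6\int_0^\alpha x^2(u)\,du.\qquad(11)$$

Inequalities (9)–(11) prove (7).

The Vapnik–Chervonenkis and bounded difference inequalities (Devroye, Lugosi (2001)) give $D_n\le C(p/n)^{1/2}+(y/2n)^{1/2}$ with probability at least $1-e^{-y}$. Our choice of $r$ has $\alpha\sim(p/n)^{1/4}$. Moreover $x(3\alpha)\to\infty$ because the support is unbounded, and $\int_0^\alpha x^2\to0$ because the variance is finite. This proves (c). Taking $y=2\log n$ and applying the Borel–Cantelli lemma proves (a).

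For (b), note that by (9) $Q_n$ is eventually continuous on the unit sphere, so maximizers exist. Normalize them to have unit sample variance. Every subsequence has a further subsequence along which they converge to an $\mathbf S$-orthonormal basis $U_1,\dots,U_p$. The constraint subspaces in (1) converge as well. By (8), $U_j$ maximizes $t^2$ among the vectors $\mathbf S$-orthogonal to $U_1,\dots,U_{j-1}$. So the $U_j$ are canonical vectors in decreasing order, and (b) follows. ∎

For Student profiles the bound in (c) is a power of $p/n$. For the normal profile it is of order $\{\log(n/p)\}^{-1/2}$. We make no claim that these rates are optimal, or about the cost of the maximization.

## 5. Components of different shapes

The proof of Theorem 1 uses only that $\varepsilon$ is elliptical and uncorrelated with $M$. It therefore covers the model of Tyler et al. (2009) with nonincreasing generators and finite variances. There each component has its own generator, and the covariance matrices are proportional. One takes $\mathbf W$ and $e$ to be the pooled covariance matrix and profile. It suffices that one generator be positive, and no condition on multiplicities is needed.

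For nonproportional matrices we have the following result.

**Proposition 2.** *Let $X$ be a fixed finite mixture of normal distributions with nonsingular covariance matrices $\mathbf W_i$. Choose $r$ as in Theorem 1, and compute $\tau_n$ from the normal profile. Then almost surely, uniformly in $U$,*

$$\tau_n^2Q_n(U)\to s^2(U)\big/\max_iU'\mathbf W_iU.$$

*Proof.* Normalize $U$ by $\max_iU'\mathbf W_iU=1$, and put $a=\min a_i$. Then $s^2\ge a$, and the projected centres are bounded by some $\Delta$ independent of $U$. For $u<a/2$, both $K(1-u)$ and $-K(u)$ lie between $x(u/a)-\Delta$ and $x(u)+\Delta$. Both bounds are asymptotic to $\{2\log(1/u)\}^{1/2}$, so $T_n/\tau_n\to1$ uniformly. The proofs of (10) and (11) use only the upper bound, so $A_n-s\to0$ uniformly. ∎

Yenyukov gave a bivariate example in which the Rényi index can prefer a dense kernel with outliers to two clusters. On one axis the components have a common centre and different variances. On the other they have different centres and a common variance. The limit in Proposition 2 is less than one on the first axis and greater than one on the second. Thus $Q_n$ eventually prefers the clusters, for all values of the parameters.

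## 6. Profiles that reproduce themselves under mixing

**Example 1.** In $R^3$ let the noise density be $1/(8\pi)$ for $|x|\le1$, be $(3-|x|)/(16\pi|x|)$ for $1\le|x|\le3$, and vanish elsewhere. Its profile is the law of a sum of three uniform variables on $[-1,1]$. Place centres at $-3,-1,1,3$ on an axis, with weights $1/8,3/8,3/8,1/8$. The centre is then a sum of three random signs. A uniform variable on $[-1,1]$ plus a random sign is uniform on $[-2,2]$. So the discriminant projection, which has $t^2=3$, has the law of twice a noise projection.

We now extend this to all dimensions, in a form that allows perturbations. Let $Y$ be the sum of $N$ uniform variables on $[-h,h]$, where $h=(3/N)^{1/2}$. A *sign series* is a finite or infinite sum $R=\sum c_i\xi_i$ with independent symmetric signs $\xi_i$.

**Lemma 2.** *For every $p$ there is $N\ge3$ with the following property. If $R$ is a sign series with $|c_i|\le h$ and $\sum c_i^2\le8$, then the density of $Y+R$ is a profile in dimension $p$. Its generator is strictly decreasing where it is positive.*

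*Proof.* Put $l=p+1$ and $\partial=-(2z)^{-1}d/dz$.

*Step 1: a criterion* (compare Williamson (1956)). Let $f$ be an even $C^{2l}$ density. The formula $\partial f(z)=-\frac12\int_0^1f''(uz)\,du$ shows that $\partial$ maps even $C^{j+2}$ functions continuously to even $C^j$ functions. Suppose that

$$\partial^jf\ge0\qquad(0\le j\le l).\qquad(12)$$

The functions $g_j(y)=(\partial^jf)(\sqrt y)$ satisfy $g_j'=-g_{j+1}$. For $j<l$ they are nonnegative and nonincreasing. They tend to zero, because $f$ and $g_1,\dots,g_l$ are integrable. Consequently

$$\int_{R^2}g_{j+1}(y+|x|^2)\,dx=\pi g_j(y).$$

So $\pi^{1-l}g_{l-1}(|x|^2)$ is a radially nonincreasing density on $R^{2l-1}$ with marginal $f$. Its marginals are also radially nonincreasing. Since $2l-1\ge p+2$, the generator in dimension $p$ is $\pi\int_y^\infty$ of the generator in dimension $p+2$. It is therefore strictly decreasing where positive. It remains to verify (12).

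*Step 2: the central region.* Let $f_R$ be the density of $Y+R$, let $\sigma^2\in[1,9]$ be its variance, and let $\varphi_\sigma$ be the centred normal density with that variance. The two characteristic functions differ by $O(h^2\theta^4)$, uniformly in $R$. Since $|\sin x/x|\le(1+x^2/3)^{-1/2}$, that of $f_R$ is bounded by $(1+\theta^2/N)^{-N/2}$, which decreases in $N$. By Fourier inversion, $f_R-\varphi_\sigma\to0$ in $C^{2l}$ as $N\to\infty$, uniformly in $R$.

Choose $z_0>0$ so that $(-1)^j\varphi_\sigma^{(j)}>0$ on $[z_0,\infty)$ for $j\le l$ and $1\le\sigma\le3$. Note that $\partial^j\varphi_\sigma=(2\sigma^2)^{-j}\varphi_\sigma$. Hence there are $c,C>0$ such that, for all large $N$, all $R$ and all $j\le l$,

$$\partial^jf_R>0\text{ on }[0,z_0],\qquad(-1)^jf_R^{(j)}\ge c\text{ on }[z_0,z_0+4],\qquad|f_R^{(j)}|\le C.\qquad(13)$$

For $z>0$, $\partial^jf$ is a combination of the functions $(-1)^if^{(i)}$, $i\le j$, with nonnegative coefficients. It is therefore enough to prove

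$$(-1)^jf_R^{(j)}\ge0\text{ on }[z_0,\infty)\qquad(j\le l).\qquad(14)$$

*Step 3: the case $R=0$.* Here $f_0$ is a B-spline, and $f_0^{(j)}$ has at most $j$ zeros inside the support (Curry, Schoenberg (1966)). Indeed, the piecewise linear function $f_0^{(N-2)}$ has exactly $N-2$ such zeros, and by Rolle's theorem each earlier differentiation adds at least one. For large $N$, closeness to $\varphi_1^{(j)}$ places $j$ zeros in $(-z_0,z_0)$. There is thus no change of sign beyond $z_0$, and (14) holds.

*Step 4: adding a small series.* Put $\kappa^2=c/(c+C)$, and let $R'$ be a sign series of variance at most $\kappa^2$. For $x\ge0$,

$$P(R'>x+4)\le\kappa^2P(R'>x).\qquad(15)$$

This is the stopping argument of Hoffmann-Jørgensen (1974). Stop when the partial sum first exceeds $x$. By symmetry this happens with probability at most $2P(R'>x)$. The overshoot is at most one. The remainder must then exceed 3, which has probability at most $\kappa^2/9$.

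Suppose that $R$ satisfies (14) and that $R+R'$ satisfies the conditions of the lemma. On $[z_0,z_0+4]$, (14) for $R+R'$ follows from (13). At $z=z_0+4+x$ we have

$$(-1)^jf_{R+R'}^{(j)}(z)=E\,(-1)^jf_R^{(j)}(z-R')\ge c\,P(x<R'\le x+4)-C\,P(R'>x+4)\ge0$$

by (15). Take $N$ so large that $h\le\kappa$. Every admissible series is a sum of finitely many single terms and a tail of variance at most $\kappa^2$. Induction proves (14). ∎

From now on $N$, $h$ and $Y$ are those of Lemma 2. For an integer $L\ge2$, a uniform variable on $[-Lh,Lh]$ is the sum of one on $[-h,h]$ and one on $L$ points spaced $2h$ apart. Therefore

$$Y+J_L\overset{d}{=}LY,\qquad(16)$$

where $J_L$ is symmetric and takes $N(L-1)+1$ values. In particular, $J_2$ is $h$ times a sum of $N$ signs.

**Theorem 2.** *Let $p\ge2$.*

*(a) There is a generator of bounded support such that, for every integer $L\ge2$, some mixture with $k\le NL$, $q=1$ and $t_1=L^2-1$ has the same distribution on $\Omega$ as in the noise directions, up to scale.*

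*(b) There are $N$ mixtures, each with two equally weighted components and a generator of bounded support, such that every PI fails on at least one of them: its value on $\Omega$ does not exceed its value in the noise directions.*

*Proof.* For (a), use the profile of $Y$, the centres $J_L$, and (16). For (b), put $Y_i=Y+h(\xi_1+\dots+\xi_i)$. By Lemma 2, $Y_{i-1}$ and $Y_i$ are the noise and discriminant projections of a two-component mixture. Since $Y_N\overset d=2Y_0$, the inequalities $Q(Y_i)>Q(Y_{i-1})$ cannot all hold. ∎

In (a), every affine invariant statistic has the same distribution in the two directions, for every $n$. So no statistic satisfies (8) for this generator, whatever the constants $\tau_n$. Contaminating the generator by a normal one with weight $n^{-2}$ shows that (8) cannot hold uniformly over positive generators either.

Also $1+t_1\ge k^2/N^2$ in (a). Thus, over all generators in a fixed dimension, no index improves on the order $k^2$ of the factor that the Rényi indices resolve according to (5).

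## 7. Positive generators admit only non-measurable valid indices

Suppose that a PI has a consistent sequence of estimates $\hat Q_n$ at every $f\in\mathcal P$. Then $\arctan Q(f)$ is the limit of the continuous functions $E_f\arctan\hat Q_n$, so $Q$ is Borel measurable. Part (a) below therefore applies to every index that can be estimated from data.

**Theorem 3.** *Let $p\ge2$.*

*(a) For every Borel PI there is a mixture of two equally weighted components, with a positive strictly decreasing generator, in which the value of the PI on $\Omega$ does not exceed its value in the noise directions. If more components are allowed, such a mixture exists with $q=1$ and $t_1=L^2-1$, for every integer $L\ge2$.*

*(b) There is a PI, constructed with the axiom of choice, that is valid for all positive generators.*

*Proof.* (a) We choose the generator at random, in such a way that mixing acts as a stationary shift.

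Given positive integers $\nu_0,\nu_1,\dots$, let $\eta_j$ be a sum of $\nu_j$ signs divided by $\sqrt{\nu_j}$. Put

$$Z(\nu_1,\nu_2,\dots)=Y+h\sum_{j\ge1}L^{-j}\eta_j.$$

By Lemma 2 its density is a profile. By (3) it depends continuously on the sequence, in the product topology. Its variance does not depend on the sequence. From (16),

$$Z(\nu_1,\nu_2,\dots)+(J_L+h\eta_0)\overset d=L\,Z(\nu_0,\nu_1,\dots).\qquad(17)$$

The left side is the discriminant projection of a finite mixture with centres $J_L+h\eta_0$ and $t_1=L^2-1$.

Now let the $\nu_j$ be independent and identically distributed, with $E\log\nu_0=\infty$. By the Borel–Cantelli lemma, $L^{-j}\sqrt{\nu_j}$ is almost surely unbounded. The variable $\eta_j$ takes the value $\sqrt{\nu_j}$ with positive probability, and the other summands are symmetric. So almost surely the profile has unbounded support and the generator is positive.

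The quantities $Q(Z(\nu_0,\nu_1,\dots))$ and $Q(Z(\nu_1,\nu_2,\dots))$ are measurable functions of the sequence, and they have the same distribution. Their arctangents have equal means. Hence the first cannot exceed the second almost surely. With (17), this proves the second assertion of (a).

For the first assertion take $L=2$, and fix a sequence with unbounded profile for which the first quantity does not exceed the second. The variable $J_2+h\eta_0$ is a sum of $N+\nu_0$ signs with coefficients at most $h$. Add them to $Z(\nu_1,\nu_2,\dots)$ one at a time. The sum of squared coefficients stays below 8, so by Lemma 2 every intermediate density is the profile of a positive generator. Each step passes from the noise projection to the discriminant projection of a two-component mixture. At some step $Q$ does not increase.

(b) Write $z\approx z'$ if $z+m\overset d=z'+m'$ for some finitely valued $m,m'$. This is an equivalence relation, and it is preserved when both sides are multiplied by a constant.

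We claim that if $z$ has unbounded support and $z\approx cz$ with $c\neq0$, then $|c|=1$. Otherwise, replacing $c$ by $1/c$ if necessary, let $|c|<1$. If $|m|,|m'|\le\Delta$, then for all large $y$

$$P(|z|>y)\le P(|cz+m'|>y-\Delta)\le P\{|z|>(y-2\Delta)/|c|\}\le P(|z|>y+1).$$

Iteration gives $P(|z|>y)=0$, a contradiction.

Call two laws of unbounded support related if $z\approx cz'$ for some $c\ne0$. Choose a representative $z^*$ in each class of related laws. By the claim, $z\approx cz^*$ determines $\sigma(z)=|c|$ uniquely. Moreover $\sigma(bz+m)=|b|\sigma(z)$ for every finitely valued $m$. Put $Q(z)=\operatorname{Var}z/\sigma^2(z)$, and put $Q=0$ for bounded supports. This is a PI, and for a positive generator

$$Q(U'X)=(1+t^2(U))/\sigma^2(Z).$$

Lemma 1(a) completes the proof. ∎

This explains the factor $\tau_n$ in Theorem 1. Tails determine the ratio of the noise scales of two projections. They do not provide a measurable normalization of the noise scale of a single projection.

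## 8. The case of normal scale mixtures

In this smaller class a single projection does determine its Fisher ratio. For a general unknown symmetric kernel, Bordes, Mottelet, Vandekerkhove (2006) and Hunter, Wang, Hettmansperger (2007) proved identifiability for two or three components, outside exceptional parameter values. For normal scale mixtures there are no exceptions, and the number of components is arbitrary.

**Lemma 3.** *Let $Z,Z'$ be univariate normal scale mixtures, and let $m,m'$ be finitely valued. If $m+Z\overset d=m'+Z'$, then $m\overset d=m'$ and $Z\overset d=Z'$.*

*Proof.* The characteristic function of $m$ has isolated zeros, so it suffices to identify the law of $m$.

Write $Z=\sqrt V\,G$ with $G$ standard normal. The modulus of the characteristic function of $m$ has upper limit one at infinity. Hence

$$\operatorname{ess\,inf}V=-\limsup_{\theta\to\infty}2\theta^{-2}\log|Ee^{i\theta(m+Z)}|.$$

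After cancelling a common normal factor, we may assume $\operatorname{ess\,inf}V=\operatorname{ess\,inf}V'=0$, with the value zero now allowed. If $P(V=0)>0$, the atomic part of the law of $m+Z$ is $P(V=0)$ times the law of $m$. This identifies $m$, and the same applies if $P(V'=0)>0$.

Otherwise $Z$ has the density $e(z)=\Lambda(z^2)$, where $\Lambda$ is the Laplace transform of a positive measure with unbounded support. Let $-b^2$ be its abscissa of convergence, $0\le b\le\infty$. Write $f(z)=\sum a_je(z-m_j)$ for the mixture density, with distinct $m_j$.

Suppose that $b<\infty$. The function $e$ is analytic where $\operatorname{Re}z^2>-b^2$. This region contains the strip $|\operatorname{Im}z|\le b$ apart from the points $\pm ib$. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence (Widder (1941), Chapter II). So $e$ is singular at $ib$. For $b=0$ we use here that an even function analytic at zero is an analytic function of $z^2$.

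It follows that the singular points of $f$ on the line $\operatorname{Im}z=b$ are exactly the points $m_j+ib$, and that there are none nearer to the real axis. Thus $f$ determines $b$ and the $m_j$. For every $j$ the function $a_je-a_j'\tilde e$ is regular at $ib$, where $\tilde e$ is the density of $Z'$. Since $e$ is singular there, all the ratios $a_j/a_j'$ are equal. Hence $a_j=a_j'$.

Suppose that $b=\infty$, so that both representations are entire. For real $x\neq0$ and $y\to\infty$,

$$|e(x+iy)|\le\Lambda(x^2-y^2)=o(\Lambda(-y^2))=o(e(iy)),$$

because the measure has unbounded support. Therefore $f(x+iy)/e(iy)\to P(m=x)$ for every real $x$. Let $T$ be the union of the supports of $m$ and $m'$. Then $f(x+iy)/\sum_{x'\in T}f(x'+iy)$ tends both to $P(m=x)$ and to $P(m'=x)$. ∎

**Theorem 4.** *For $p\ge2$ and the class of all normal scale mixtures, with $k$ unrestricted, there is a Borel valid PI, but there is no continuous valid PI.*

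*Proof.* By Lemma 3, the Borel map from the laws of $V$ and $m$ to the density of $m+Z$ is injective. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris (1995), Section 15). Put $Q=\operatorname{Var}m/\operatorname{Var}Z$ on the image and $Q=0$ elsewhere. Then $Q(U'X)=t^2(U)$, and Lemma 1(a) applies.

Now suppose that $Q$ is continuous and valid. We shall construct a three-component mixture that violates (4).

*Step 1: consequences of continuity.* Let $Z,Z'$ be normal scale mixtures. By (3) and (4), $Q(Z)\le Q(cZ'+Z)=Q(Z'+Z/c)$. Letting $c\to\infty$ gives $Q(Z)\le Q(Z')$. So $Q$ has one value $Q_0$ on all normal scale mixtures.

In the same way, for every $y$ with a density in $\mathcal P$,

$$Q(y+cZ)\le Q(y+Z)\qquad(c\ge1).\qquad(18)$$

By (3), this remains true when $V$ has an atom at zero.

*Step 2: a family of characteristic functions.* Let $\psi(\theta)=(1+|\theta|)e^{-|\theta|-\theta^2}$. This is the characteristic function of a normal scale mixture, namely the Student density $2/\{\pi(1+z^2)^2\}$ convolved with a normal one. The resulting density lies between two positive multiples of $(1+z^2)^{-2}$.

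For real even $C^4$ functions $u$ with $u(0)=0$, put

$$\|u\|=\max_{0\le j\le4}\sup_\theta|u^{(j)}(\theta)|/(1+\theta^2)^{j+1}.$$

If $\|u\|\le\kappa\le1/2$, then $e^{-\theta^2}(e^{-u}-1)$ and its first four derivatives are bounded by $C\kappa e^{-\theta^2/4}$. Its inverse Fourier transform is therefore bounded by $C'\kappa(1+z^2)^{-2}$. A bound of this form survives convolution with the Student density.

We may thus fix $\kappa>0$ such that $\psi e^{-u}$ is the characteristic function of a density in $\mathcal P$ whenever $\|u\|\le\kappa$. Let $F(u)$ be the value of $Q$ at this density, so that $F(0)=Q_0$. All these densities are bounded by one multiple of $(1+z^2)^{-2}$. By dominated convergence, $F$ is continuous along pointwise convergent sequences in this ball.

*Step 3: directions in which $F$ does not increase.* For $0<v\le1$ and real $x$, put

$$g_x(y)=\frac v{1+e^{v(y-x)}},\qquad\omega(x)=\min(1,e^{vx}),\qquad u_{x,c}(\theta)=\theta^2g_x(c\theta^2).$$

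For $y\ge0$, the function $g_x$ and its first four derivatives are bounded by $Cv\,\omega(x)$. Fix $v$ so small that $\|u_{x,c}\|\le\kappa\omega(x)/2$ for all $x$ and $0\le c\le2$. Direct integration gives

$$\exp\Big(-\int_0^\lambda u_{x,c}(\theta)\,dc\Big)=\frac{e^{-v\lambda\theta^2}+e^{-vx}}{1+e^{-vx}}.$$

This is the characteristic function of $\sqrt\lambda\,Z_x$, where $Z_x$ is a mixture of a normal law and an atom at zero.

Let $\|u\|\le\kappa/2$. Apply (18) to $Z_x$ and to the variable $y$ that corresponds to $u-\int_0^1u_{x,c}\,dc$ in Step 2. We obtain

$$F\Big(u+\int_1^{1+\delta}u_{x,c}\,dc\Big)\le F(u)\qquad(0\le\delta\le1).$$

Starting at $u=0$, this can be iterated with pairs $(x_i,\delta_i)$ as long as $\sum\delta_i\omega(x_i)\le1$. Pass to the limit in Riemann sums on a bounded interval, and then enlarge the interval. For every continuous $\mu\ge0$ with $\int\omega\mu<1$, this gives

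$$F\Big(\theta^2\int g_x(\theta^2)\mu(x)\,dx\Big)\le Q_0.\qquad(19)$$

*Step 4: a finite mixture of the form (19).* For small $a>0$ define, on the strip $|\operatorname{Im}y|\le\pi/v$,

$$H(y)=-\frac{\log(1-a+a\cos\sqrt y)}y,\qquad\Gamma(y)=\int_0^{v/2}e^{-\lambda y}\lambda^{-1/2}\,d\lambda.$$

The constants below may depend on $v$, but not on $a$.

Write $\sqrt y=y_1+iy_2$, so that $|2y_1y_2|\le\pi/v$. If $\operatorname{Re}\cos\sqrt y=\cos y_1\cosh y_2$ is negative, then $|y_1|>\pi/2$ and $|y_2|\le1/v$. Hence, for small $a$, the argument of the logarithm has real part at least $1/2$. So $H$ is analytic on the strip, and $|H(y)|\le2ae^{\sqrt{|y|}}$.

For $\operatorname{Re}y\ge1$, both $\cos\sqrt y$ and $\sin\sqrt y$ are bounded, which gives $|H'(y)|\le Ca|y|^{-3/2}$. Since $H$ is real on the real axis, $|\operatorname{Im}H(x-i\pi/v)|\le Cax^{-3/2}$ for $x\ge1$.

On the other hand, the function

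$$\gamma(x)=\operatorname{Im}\Gamma(x-i\pi/v)=\int_0^{v/2}e^{-\lambda x}\sin(\pi\lambda/v)\,\lambda^{-1/2}\,d\lambda$$

is positive and continuous. It is of exact order $x^{-3/2}$ as $x\to\infty$. For $x\le0$ it lies between $ce^{v|x|/4}$ and $Ce^{v|x|/2}$. It follows that $\int\omega\gamma<\infty$, and that $|\operatorname{Im}H(x-i\pi/v)|\le C_1a\gamma(x)$ for all real $x$.

Put $\Phi=C_1a\Gamma+H$ and $\mu(x)=\pi^{-1}\operatorname{Im}\Phi(x-i\pi/v)$. Then $\mu\ge0$, and $\int\omega\mu<1$ if $a$ is small enough.

For real $y$, integrate $v\Phi(\zeta)/(1-e^{v(y-\zeta)})$ around long rectangles whose horizontal sides lie on the boundary of the strip. The only pole is $\zeta=y$, with residue $\Phi(y)$. The integral over the right side tends to zero because $\Phi\to0$ there. On the left side the integrand is $O(e^{-v|\operatorname{Re}\zeta|/2})$. On the horizontal sides $\zeta=x\pm i\pi/v$, the factor multiplying $\Phi$ equals $g_x(y)$. Hence

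$$\Phi(y)=\int g_x(y)\mu(x)\,dx.$$

By (19), $Q\le Q_0$ at the law with characteristic function

$$\psi(\theta)e^{-\theta^2\Phi(\theta^2)}=\big[\psi(\theta)\exp\{-C_1a\,\theta^2\Gamma(\theta^2)\}\big]\,(1-a+a\cos\theta).\qquad(20)$$

Finally, $y\Gamma(y)=\int(1-e^{-\lambda y})\,\Pi(d\lambda)$, where $\Pi$ is the positive measure with $\Pi(\lambda,\infty)=\lambda^{-1/2}\mathbf 1\{\lambda<v/2\}$. So $\exp\{-C_1ay\Gamma(y)\}$ is the Laplace transform of a nonnegative infinitely divisible variable with finite mean. The square bracket in (20) is therefore the characteristic function of a normal scale mixture $Z$. The last factor is that of a variable $m$ with values $-1,0,1$. We have found $Q(m+Z)\le Q_0=Q(Z)$, which contradicts (4). ∎
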